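# Additive Noise for Local Information Privacy and the Sidon Constant of the Data Alphabet

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much is lost by restricting a locally private release to additive noise, when the noise may be tailored to the task and the output may be post-processed. For data on a finite set of reals, let $A(\epsilon)$ be the budget with which additive noise can reproduce every mechanism satisfying $\epsilon$-local information privacy. We show that $A(\epsilon)$ is governed by the Sidon constant $S$ of the alphabet. For every full-support prior, $A(\epsilon)$ has order $S\epsilon$ when $\epsilon\le 1/S$. For all $\epsilon$, we determine up to absolute constants the smallest and largest values of $A(\epsilon)$ that $S$ allows. For $m$ equally spaced values, $A(\epsilon)$ has order $\epsilon+\log(1+\sqrt m\,\epsilon)$. The main tool is a Fourier bound, with a sharp constant, on what private additive noise can reveal about a function of the data.**

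## I. Introduction

Local information privacy (LIP) [1], [2] requires an observer's posterior on a user's data to stay within a factor $e^{\pm\epsilon}$ of the prior. It is a context-aware relaxation of local differential privacy (LDP). Seif, Tandon and Li [3] sought a general-purpose additive noise mechanism for LIP on a finite real alphabet, and calibrated a bounded Laplacian mechanism to the prior. Later work calibrated Laplacian and Gaussian noise under LIP and related notions [4], [5], and optimized the noise law for maximal leakage [6].

These works ask which noise to add. We ask whether adding noise is general-purpose at all. Given an arbitrary $\epsilon$-LIP mechanism, can a user release $X+N$ at a comparable budget and leave the rest to the aggregator?

The closest results that we know concern differential privacy. For a counting query, post-processed geometric noise is optimal for a large class of losses [7]. For sums and histograms, no single mechanism has this property [8], but this does not rule out a different noise for each task. Duchi, Jordan and Wainwright [9] showed that Laplacian noise loses a dimension factor in local mean estimation. Harrison and Manurangsi [10] found a numerical separation between post-processed additive noise and general mechanisms for partition selection under approximate Rényi privacy. Our lower bounds hold for all noise laws and all post-processings, and they already apply to scalar data. To our knowledge, the dependence on the arithmetic of the alphabet has not been identified before.

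**Contributions:** 1) We bound the variance of $g(X)$ explained by any $\epsilon$-LIP additive release in terms of the largest Fourier coefficient of $g$ under the prior. The constant is sharp for every $\epsilon$. For $\epsilon\le1$, a cosine-modulated Laplacian noise meets the bound up to a constant factor, for every prior and every $g$. 2) We show that additive noise reproduces all LIP mechanisms with a bounded overhead in $\epsilon$ exactly when the Sidon constant of the alphabet is bounded. At high privacy, the overhead has the order of that constant. 3) We give upper and lower bounds for all $\epsilon$, and alphabets that attain each of them up to constants.

## II. Privacy Definitions and Properties

The data $X$ takes values in $\mathcal D\subset\mathbb R$, where $2\le m=|\mathcal D|<\infty$. Its prior $P$ satisfies $P_{\min}=\min_xP(x)>0$. A mechanism $M$ is a family of output laws $(M_x)_{x\in\mathcal D}$, and $Q=\sum_xP(x)M_x$ is its output marginal. Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

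### A. Privacy notions

*Definition 1:* $M$ is $\epsilon$-LDP if $M_x\le e^\epsilon M_{x'}$ for all $x,x'\in\mathcal D$.

*Definition 2 ([2], [3]):* $M$ is $(\epsilon,\delta)$-LIP if, for every $x$ and every event $E$,
$$P(x)\big[M_x(E)-e^\epsilon Q(E)\big]\le\delta,\qquad P(x)\big[Q(E)-e^\epsilon M_x(E)\big]\le\delta. \tag{1}$$
It is $\epsilon$-LIP if $\delta=0$. Equivalently, the ratios $L_x=dM_x/dQ$ lie in $[e^{-\epsilon},e^\epsilon]$.

Both notions are preserved by post-processing. Also, $\epsilon$-LDP implies $\epsilon$-LIP, and $\epsilon$-LIP implies $2\epsilon$-LDP [2]. Budgets add when LDP mechanisms are run independently on the same input.

### B. Simulation by additive noise

A mechanism is *additive* if it outputs $Y=X+N$ with $N$ independent of $X$. The law of $N$ is arbitrary. A mechanism $G$ *simulates* $M$ if some Markov kernel maps $G_x$ to $M_x$ for every $x$. In that case $G$ is at least as useful as $M$ in every decision problem.

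*Definition 3 (Price of additivity):* $A(\epsilon)$ is the infimum of all $\alpha$ such that each $\epsilon$-LIP mechanism is simulated by some $\alpha$-LIP additive mechanism.

The noise may depend on the prior and on the mechanism being simulated.

*Remark 1:* Clipping or rounding $X+N$ is post-processing, so our lower bounds cover it. The bounded Laplacian mechanism of [3] renormalizes its density by a factor that depends on $x$. It is not additive in our sense.

## III. Preliminaries on the Sidon Constant

A *contrast* is a nonzero $c:\mathcal D\to\mathbb R$ with $\sum_xc_x=0$. We write
$$\hat c(\xi)=\sum_xc_xe^{i\xi x},\qquad \|\hat c\|_\infty=\sup_{\xi\in\mathbb R}|\hat c(\xi)|.$$
Let $\|cM\|$ be the total mass of $|\sum_xc_xM_x|$. Post-processing cannot increase $\|cM\|$.

*Definition 4:* $S=S(\mathcal D)$ is the maximum of $\|c\|_1/\|\hat c\|_\infty$ over contrasts.

The classical Sidon constant is the same maximum over all nonzero complex $c$. An infinite set is a Sidon set if its finite subsets have bounded constants [11]. The following facts are standard.

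*Proposition 1:*

(a) $1\le S\le\sqrt m$, and the classical constant lies in $[S,6S]$.

(b) If $\mathcal D$ is equally spaced, then $S\ge\sqrt{m/8}$.

(c) If $\mathcal D=\{1,3,\dots,3^{m-1}\}$, then $S\le2$.

*Proof:* (a) We have $\|\hat c\|_\infty\le\|c\|_1$. The mean of $|\hat c|^2$ over long intervals tends to $\|c\|_2^2\ge\|c\|_1^2/m$. For complex $c$, let $r$ be its real or imaginary part, so that $\|\hat r\|_\infty\le\|\hat c\|_\infty$. Subtracting $\hat r(0)$ from one entry makes the sum zero. This gives $\|r\|_1\le(2S+1)\|\hat c\|_\infty\le 3S\|\hat c\|_\infty$.

(b) Let $2^{j+1}\le m<2^{j+2}$. The Rudin–Shapiro sequence $r\in\{\pm1\}^{2^j}$ has $\|\hat r\|_\infty\le2^{(j+1)/2}$ [12]. The contrast $(r,-r)$, padded with zeros, gives $S\ge 2^{(j+1)/2}/2$.

(c) The Riesz product $\prod_x(1+\operatorname{sgn}(c_x)\cos\xi x)$ is nonnegative. By uniqueness of balanced ternary expansions, its mean on $[0,2\pi]$ is $1$, and the mean of its product with $\hat c$ is $\|c\|_1/2$. ■

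The next lemma shows how a noise can transmit one frequency of the data.

*Lemma 1 (Modulated noise):* Let $w$ be the law of an $\eta$-LDP additive noise with characteristic function $\hat w\ge0$. For $0<a<1$ and $\xi\in\mathbb R$, define
$$\nu(dt)\propto(1+a\cos\xi t)\,w(dt). \tag{2}$$
The additive mechanism $M$ with noise $\nu$ is $(\eta+\log\frac{1+a}{1-a})$-LDP, and $\|cM\|\ge\frac a2|\hat c(\xi)|$ for every contrast $c$.

*Proof:* Privacy holds because the modulating factor lies in $[1-a,1+a]$. Testing $\sum_x c_xM_x$ against $e^{i\xi y}$ gives $\|cM\|\ge|\hat c(\xi)\hat\nu(\xi)|$. Finally,
$$\hat\nu(\xi)=\frac{\hat w(\xi)+\frac a2\big(1+\hat w(2\xi)\big)}{1+a\hat w(\xi)}\ge\frac a2 .\qquad ■$$

## IV. Main Results and Discussions

We begin with a single query. Let $g:\mathcal D\to\mathbb R$ be nonzero with $\mathbb Eg(X)=0$, and let $c_x=P(x)g(x)$. We measure utility by
$$\mathsf F_g(M)=\operatorname{Var}\big(\mathbb E[g(X)\mid Y]\big).$$
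This is the reduction in mean squared error for $g(X)$ obtained by observing $Y$. It is also the Fisher information in $Y$, at $\theta=0$, for the data law $(1+\theta g)P$. Since $\|cM\|=\mathbb E\,|\mathbb E[g(X)\mid Y]|$, we have $\|cM\|^2\le\mathsf F_g(M)$.

*Theorem 1:* Let $\epsilon>0$.

(a) For every $\mathcal D$, $P$ and $g$, the supremum over $\epsilon$-LIP additive mechanisms satisfies
$$\tfrac14\tanh^2(\epsilon/2)\,\|\hat c\|_\infty^2\ \le\ \sup_M\mathsf F_g(M)\ \le\ 4\sinh^2(\epsilon/2)\,\|\hat c\|_\infty^2. \tag{3}$$
The lower bound holds even if the noise is restricted to the form (2) with Laplacian $w$.

(b) For no $\epsilon$ can $4\sinh^2(\epsilon/2)$ be replaced by a smaller constant that is valid for all $\mathcal D$, $P$ and $g$.

(c) Every $(\epsilon,\delta)$-LIP additive mechanism satisfies
$$\|cM\|\le2\sinh(\epsilon/2)\,\|\hat c\|_\infty+4\delta\|c\|_1/P_{\min}. \tag{4}$$

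All three theorems of this section are proved in the Appendix.

*Remark 2 (Comparison of utility):* Binary randomized response reports a bit with mean $\tanh(\epsilon/2)\operatorname{sgn}c_x$. It is $\epsilon$-LDP and has
$$\|cM\|=\tanh(\epsilon/2)\,\|c\|_1. \tag{5}$$
Conversely, $\epsilon$-LIP gives $|\mathbb E[g(X)\mid Y]|=|\sum_xc_x(L_x-1)|\le(e^\epsilon-1)\|c\|_1$. So for $\epsilon\le1$, the best utility has order $\epsilon^2\|c\|_1^2$ among all mechanisms, and order $\epsilon^2\|\hat c\|_\infty^2$ among additive ones. For the worst query, additive noise loses a factor of order $S^2$ in Fisher information. On equally spaced values this factor has order $m$, whatever the prior.

We next consider the simulation of entire mechanisms.

*Theorem 2:* For every $\mathcal D$, $P$ and $\epsilon>0$,
$$\epsilon+\log(1+S\epsilon)\ \lesssim\ A(\epsilon)\ \lesssim\ S\epsilon+S^2\min\{\epsilon,\epsilon^2\}. \tag{6}$$
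In particular, $A(\epsilon)\asymp S\epsilon$ for $\epsilon\le1/S$. The upper bound is achieved by additive mechanisms that satisfy LDP at the same budget.

Consequently $S\lesssim\sup_\epsilon A(\epsilon)/\epsilon\lesssim S^2$. Proposition 1(a) then gives the following characterization.

*Corollary 1:* Let $\Lambda\subset\mathbb R$ be infinite. The ratio $A(\epsilon)/\epsilon$ is bounded over all finite $\mathcal D\subset\Lambda$, all full-support priors and all $\epsilon>0$ if and only if $\Lambda$ is a Sidon set.

Neither side of (6) can be improved in terms of $S$ and $\epsilon$.

*Theorem 3:*

(a) If $\mathcal D$ is equally spaced, then $A(\epsilon)\asymp\epsilon+\log(1+\sqrt m\,\epsilon)$ for every $P$ and every $\epsilon>0$.

(b) For every integer $n\ge1$ and every $\epsilon>0$, there is an alphabet with $\sqrt n\le S\le\sqrt{3n}$ on which $A(\epsilon)\asymp S\epsilon+S^2\min\{\epsilon,\epsilon^2\}$ for every $P$.

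*Remark 3 (Role of the labels):* LIP is unchanged when the symbols are relabeled, but the power of additive noise is not. With labels $1,2,\dots,m$, the overhead $A(\epsilon)/\epsilon$ has order $\sqrt m$ for $\epsilon\le1/\sqrt m$. With labels $1,3,\dots,3^{m-1}$, it is bounded for all $m$ and $\epsilon$. No choice of prior changes either statement.

*Remark 4 (Approximate LIP):* Take $c$ attaining $S$. By (4) and (5), an $(\alpha,\delta)$-LIP additive mechanism that simulates the corresponding randomized response must satisfy
$$2\sinh(\alpha/2)\ge S\big(\tanh(\epsilon/2)-4\delta/P_{\min}\big). \tag{7}$$
The obstruction therefore persists, for Gaussian noise as for any other, whenever $\delta\le P_{\min}\tanh(\epsilon/2)/8$.

*Remark 5 (Form of the noise):* The noises constructed for Theorem 2 are discrete, and we make no claim about their size or computational cost. Adding a narrow Gaussian gives a noise with a density and the same privacy guarantee. Rounding to a finite set of likely atoms then gives simulation to any prescribed accuracy in total variation.

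## V. Conclusion

An $\epsilon$-LIP additive release reveals a query only to the extent that the query correlates with a single frequency of the data. As a result, additive noise is general-purpose, up to a constant factor in the budget, exactly on alphabets with bounded Sidon constant. Two questions remain. The first is to find the invariant that determines $A(\epsilon)$ for each alphabet when $\epsilon>1/S$, since Theorem 3 shows that $S$ does not suffice. The second is how the price changes when the noise must also have small variance.

## APPENDIX

### A. Proof of Theorem 1

*Lower bound in (a).* Apply Lemma 1 with $a=\tanh((\epsilon-\eta)/2)$ and with $w$ Laplacian of scale $(\max\mathcal D-\min\mathcal D)/\eta$. The mechanism is $\epsilon$-LDP and has $\mathsf F_g\ge a^2|\hat c(\xi)|^2/4$. Let $\eta\to0$ and optimize over $\xi$.

*Reduction to a density.* Adding independent Gaussian noise of variance $\sigma^2$ preserves (1). Moreover,
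$$\mathsf F_g(M)=\sup_b\big\{2\mathbb E[g(X)b(Y)]-\mathbb E\,b(Y)^2\big\},\qquad \|cM\|=\sup_{|b|\le1}\mathbb E[g(X)b(Y)],$$
where $b$ ranges over bounded continuous functions. Both quantities are therefore lower semicontinuous as $\sigma\to0$. It suffices to prove the upper bounds when $N$ has a positive density $f$. Put $q(y)=\sum_xP(x)f(y-x)$, so that $L_x(y)=f(y-x)/q(y)$.

*A family of Plancherel bounds.* For every real $t$, the function $f^{1/2+it}$ has norm $1$ in $L^2(\mathbb R)$. By Plancherel's theorem, $\sum_xc_xf(\cdot-x)^{1/2+it}$ has norm at most $\|\hat c\|_\infty$. This function equals $q^{1/2+it}\sum_xc_xL_x^{1/2+it}$. Taking the imaginary part of the last sum gives
$$\Big\|\sum_xc_x\sqrt{L_x}\,\sin(t\log L_x)\Big\|_{L^2(Q)}\le\|\hat c\|_\infty. \tag{8}$$

*Interpolation.* We combine the bounds (8) as in the classical interpolation proof of Bernstein's inequality [13]. Let $h(u)=2\sinh(u/2)$ and $t_k=(k+\frac12)\pi/\epsilon$ for $k\ge0$. The functions $\sin(t_ku)$ form an orthogonal basis of $L^2[0,\epsilon]$. Integrating by parts twice and using $h''=h/4$, we find the coefficients of $h$:
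$$a_k=\frac2\epsilon\int_0^\epsilon h(u)\sin(t_ku)\,du=\frac{2(-1)^k\cosh(\epsilon/2)}{\epsilon\,(t_k^2+1/4)}.$$
The series $\psi(u)=\sum_ka_k\sin(t_ku)$ converges absolutely and uniformly. Since $h$ and $\psi$ are odd and continuous, they agree on $[-\epsilon,\epsilon]$. Because $\sin(t_k\epsilon)=(-1)^k$, evaluating at $u=\epsilon$ gives $\sum_k|a_k|=h(\epsilon)$. The triangle inequality and (8) now yield
$$\Big\|\sum_xc_x\sqrt{L_x}\,\psi(\log L_x)\Big\|_{L^2(Q)}\le2\sinh(\epsilon/2)\,\|\hat c\|_\infty. \tag{9}$$
Note that $\sqrt L\,h(\log L)=L-1$. Under $\epsilon$-LIP, the function in (9) is therefore $\sum_xc_x(L_x-1)=\mathbb E[g(X)\mid Y]$. This proves (a).

*Part (c).* The function $\psi$ is odd and satisfies $\psi(2\epsilon-u)=\psi(u)$. It is therefore Lipschitz on $\mathbb R$ with constant $h'(\epsilon)$. For $u\ge\epsilon$, convexity of $h$ on $[0,\infty)$ gives
$$|h(u)-\psi(u)|\le h(u)-h(\epsilon)+h'(\epsilon)(u-\epsilon)\le2\big(h(u)-h(\epsilon)\big).$$
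For $L\ge e^\epsilon$ we have
$$\sqrt L\,\big(h(\log L)-h(\epsilon)\big)\le L-1-e^{\epsilon/2}h(\epsilon)=L-e^\epsilon.$$
When $L\le e^{-\epsilon}$, apply these two bounds to $1/L$ and multiply by $L$. Altogether, for all $L>0$,
$$\big|L-1-\sqrt L\,\psi(\log L)\big|\le2(L-e^\epsilon)_++2(1-e^\epsilon L)_+.$$
For $L=L_x$, each of the two positive parts has $Q$-expectation at most $\delta/P(x)$, by (1). The derivation of (9) did not use privacy, and $\|cM\|=\|\sum_xc_x(L_x-1)\|_{L^1(Q)}$. This proves (4).

*Part (b).* Fix $0<\epsilon'<\epsilon$ and an integer $p\ge2$. Choose $r:\mathbb Z_p\to[e^{-\epsilon'},e^{\epsilon'}]$ with mean $1$, taking an endpoint value at all but at most one point. As $p\to\infty$,
$$\operatorname{Var}(r)\to(e^{\epsilon'}-1)(1-e^{-\epsilon'})=4\sinh^2(\epsilon'/2).$$
Let $X$ be uniform on $\{0,\dots,pn-1\}$, and let $g(x)=\mathbf 1\{p\mid x\}-1/p$. Take integer noise with
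$$\Pr(N=t)\propto r(t\bmod p)\,e^{-\eta|\lfloor t/p\rfloor|},\qquad\eta=(\epsilon-\epsilon')/n.$$
Then $L_x(y)$ is within a factor $e^{\pm\eta n}$ of $r((y-x)\bmod p)$, so the mechanism is $\epsilon$-LIP.

The residue $Y\bmod p$ is uniform. Given that it equals $y$, the event $p\mid X$ has probability $r(y)/p$. Hence $\mathsf F_g\ge\operatorname{Var}(r)/p^2$.

With $d_n(\xi)=\frac1n\sum_{j=0}^{n-1}e^{ij\xi}$, we have $\hat c(\xi)=d_n(p\xi)(1-d_p(\xi))/p$. As $n\to\infty$, $d_n(p\xi)\to0$ uniformly outside any fixed neighborhood of $(2\pi/p)\mathbb Z$. On that lattice, $|1-d_p|\le1$. Thus $\limsup_n\|\hat c\|_\infty\le1/p$. Letting $n\to\infty$, then $p\to\infty$, then $\epsilon'\to\epsilon$ proves (b). ■

### B. Proof of Theorem 2

Let $\mathrm{RR}_{k,\lambda}$ be the channel on $[k]=\{1,\dots,k\}$ that keeps its input with probability $\lambda$ and otherwise outputs a uniform symbol.

*Lower bound.* Apply $\mathrm{RR}_{m,\lambda}$ to $X$. As $\lambda$ ranges over $[0,1)$, its least LIP budget varies continuously from $0$ to $\infty$. Some mechanism thus has least budget exactly $\epsilon$, and so $A(\epsilon)\ge\epsilon$. By (7) with $\delta=0$,
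$$e^{A(\epsilon)}-1\ge2\sinh(A(\epsilon)/2)\ge S\tanh(\epsilon/2)\ge S\min\{\epsilon,1\}/3.$$
Since $\log(1+S\epsilon)\le\epsilon+\log(1+S\min\{\epsilon,1\})$, the lower bound follows.

*Upper bound.* We use three lemmas. Let $\Gamma$ be the subgroup of $\mathbb R$ generated by $\mathcal D$. Given a countable abelian group $H$ and a homomorphism $\phi:\Gamma\to H$, a *group mechanism over $(H,\phi)$* outputs
$$\big(R,\ \phi(x)+V\big),$$
where the pair $(R,V)$ is countably valued and its law does not depend on $x$.

This class has two closure properties. Independent runs of $n$ group mechanisms over $(H,\phi)$ form a group mechanism over $H^n$, and their LDP budgets add. A random choice among finitely many $\alpha$-LDP group mechanisms over $(H,\phi)$, made independently of $x$ and disclosed in $R$, is again such a mechanism.

For $\eta>0$, let $T_\eta=\sum_{z\in\mathcal D}\kappa_zz$, where the $\kappa_z$ are independent integers with $\Pr(\kappa_z=j)\propto e^{-\eta|j|/2}$. This noise lies in $\Gamma$ and has a positive characteristic function. It is $\eta$-LDP, because $x+T_\eta$ is a function of the vector $(\kappa_z+\mathbf 1\{z=x\})_z$.

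*Lemma 2:* For every $\eta>0$, each $\alpha$-LDP group mechanism is simulated by an $(\alpha+\eta)$-LDP additive mechanism.

*Proof:* The quotient $\mathbb R/\Gamma$ is uncountable. We can therefore assign a real number $\tau(r,v)$ to every value $r$ of $R$ and every $v\in H$, with distinct pairs in distinct cosets of $\Gamma$. Take $T=T_\eta$ independent of $(R,V)$, and put
$$N=T+\tau\big(R,V-\phi(T)\big).$$
The coset of $Y=x+N$ determines $R$ and $V-\phi(T)$. Subtracting $\tau$ then gives $x+T$. So $Y$ determines $R$ and $\phi(x+T)+V-\phi(T)=\phi(x)+V$.

Conversely, $Y$ is a function of the triple $(x+T,R,\phi(x)+V)$, which is $(\alpha+\eta)$-LDP. ■

*Lemma 3:* Fix $(H,\phi)$, $\alpha$ and $\beta\in(0,1]$. Suppose that for every contrast $c$, some $\alpha$-LDP group mechanism $G$ over $(H,\phi)$ has $\|cG\|\ge\beta\|c\|_1$. Then, for every $s:\mathcal D\to\{\pm1\}$, some such mechanism simulates a $\pm1$ bit with mean $\beta s(x)/3$.

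*Proof:* Let $\mathcal V\subset[-1,1]^{\mathcal D}$ be the set of mean vectors of bits that can be simulated in this way. It is convex by the second closure property, and it contains all constants in $[-1,1]$. We may thus assume that $s$ is not constant.

Let $\pi$ be the quotient map from $\mathbb R^{\mathcal D}$ to $\mathbb R^{\mathcal D}$ modulo constants. The nonzero linear functionals on the quotient are the contrasts. By hypothesis, the support function of $\pi\mathcal V$ is at least $\beta\|c\|_1$. Hence the closure of $\pi\mathcal V$ contains $\pi([-\beta,\beta]^{\mathcal D})$.

A convex set in finite dimension has the same interior as its closure. So $2\beta s/3+\kappa\in\mathcal V$ for some constant $\kappa$. Since $s$ takes both signs, $|\kappa|\le1$. Averaging with the constant $-\kappa$ completes the proof. ■

The next lemma is a form of the rejection sampling used to compress local randomizers [14], [15].

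*Lemma 4:* Let $M$ be $\epsilon$-LIP and let $\rho=(1+e^{-\epsilon})^{-(k-1)}$. Suppose that $\lambda(1-\rho)\ge1-e^{-\epsilon}$. Then there is a random function $J:\mathcal D\to[k]$, independent of $X$, such that $(J,\mathrm{RR}_{k,\lambda}(J(x)))$ simulates $M$. For $k=2$, the condition reads $\lambda\ge2\sinh\epsilon$.

*Proof:* The function $\ell_x=(L_x-e^{-\epsilon})/(1-e^{-\epsilon})$ is a probability density with respect to $Q$, bounded by $1+e^\epsilon$. We have
$$M_x=(1-e^{-\epsilon})\,\ell_xQ+e^{-\epsilon}Q.$$
Draw $Z_1,\dots,Z_k$ from $Q$ and $U_1,\dots,U_{k-1}$ uniformly from $[0,1]$, all independently. Let $J(x)$ be the first $j<k$ with $U_j\le\ell_x(Z_j)/(1+e^\epsilon)$, and let $J(x)=k$ if there is none. Then $Z_{J(x)}$ has law $(1-\rho)\ell_xQ+\rho Q$.

If $\hat J$ is the channel output, $Z_{\hat J}$ has law $\theta\ell_xQ+(1-\theta)Q$, where $\theta=\lambda(1-\rho)$. Keep this sample with probability $(1-e^{-\epsilon})/\theta$, and otherwise draw a fresh sample from $Q$. The result has law $M_x$.

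The aggregator needs only $J$ and $\hat J$, because it can draw $(Z_1,\dots,Z_k)$ from its conditional law given $J$. ■

Now let $0<\alpha\le1$. Apply Lemma 1 with $w$ the law of $T_{\alpha/2}$, with $a=\tanh(\alpha/4)\ge\alpha/5$, and with $\xi$ such that $|\hat c(\xi)|\ge\frac34\|\hat c\|_\infty$. This verifies the hypothesis of Lemma 3 over $(\Gamma,\mathrm{id})$ with $\beta=3a/(8S)$. A bias can always be reduced by post-processing, so we obtain the following statement.

> $(*)$ For every $s:\mathcal D\to\{\pm1\}$, some $\alpha$-LDP group mechanism over $(\Gamma,\mathrm{id})$ simulates a bit with mean $\alpha s(x)/(40S)$.

By Lemmas 2 and 4, it remains to simulate $\mathrm{RR}_{k,\lambda}(J(x))$ by a group mechanism for each fixed $J$. The function $J$ has finitely many possible values and is disclosed in $R$. Put $\gamma=1/(40S)$.

*Case 1: $2\sinh\epsilon\le\gamma$.* Take $k=2$ and use $(*)$ once, with $\alpha=80S\sinh\epsilon$. This gives $A(\epsilon)\le80S\sinh\epsilon\lesssim S\epsilon$.

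*Case 2: $2\sinh\epsilon>\gamma$ and $\epsilon\le1/10$.* Take $k=2$. Use $(*)$ with $\alpha=1$ independently $n=2r+1$ times, and take the majority. As a function of the individual bias $u$, the bias of the majority has derivative
$$n\binom{2r}{r}4^{-r}(1-u^2)^r\ \ge\ \sqrt{n/2}\,(1-ru^2).$$
If $n\gamma^2\le1$, the majority therefore has bias at least $\gamma\sqrt n/3$.

Let $n$ be the least odd integer that is at least $n_0=(6\sinh\epsilon/\gamma)^2$. Since $n_0>9$, we have $n\le2n_0$, and so $n\gamma^2\le72\sinh^2\epsilon<1$. The bias is then at least $2\sinh\epsilon$. Hence $A(\epsilon)\le n\lesssim S^2\epsilon^2$.

*Case 3: $\epsilon>1/10$.* Take $k=1+\lceil(1+e^\epsilon)(1+\epsilon)\rceil$, so that $\rho\le e^{-\epsilon}/2$ and $\log k\lesssim\epsilon$. Draw $k$ independent uniform codewords in $\{\pm1\}^n$ and disclose them. Send each coordinate of codeword $J(x)$ by an independent use of $(*)$ with $\alpha=1$. Decode by maximum correlation, breaking ties uniformly.

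The difference between the correlations of the true codeword and a given false one is a sum of $n$ independent terms in $[-2,2]$, each with mean $\gamma$. By Hoeffding's inequality, the error probability is at most $ke^{-n\gamma^2/8}$. Averaged over the code, all wrong symbols are equally likely. The resulting channel is thus $\mathrm{RR}_{k,\lambda}$ with $1-\lambda\le2ke^{-n\gamma^2/8}$.

Choose $n=\lceil8\gamma^{-2}(\epsilon+\log4k)\rceil$. Then $1-\lambda\le e^{-\epsilon}/2$, and Lemma 4 applies. Hence $A(\epsilon)\le n\lesssim S^2\epsilon$. ■

### C. Proof of Theorem 3

We use Khintchine's inequality: for real $a_j$ and independent uniform signs $\sigma_j$,
$$\mathbb E\Big|\sum_{j=1}^k\sigma_ja_j\Big|\ge\frac{\|a\|_2}{\sqrt3}\ge\frac{\|a\|_1}{\sqrt{3k}}. \tag{10}$$

*Part (a).* Theorem 2 and Proposition 1 give the lower bound. They also give the upper bound when $\sqrt m\,\epsilon\le1$. For the remaining cases, an affine change of variables lets us take $\mathcal D=\{0,\dots,m-1\}$. We use group mechanisms over $\mathbb Z_m$, with $\phi$ the reduction modulo $m$.

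Suppose first that $\epsilon\ge1/50$, and let $\lambda=1-e^{-2\epsilon}$. The channel $\mathrm{RR}_{m,\lambda}$ is a group mechanism with LDP budget
$$\log\big(1+m(e^{2\epsilon}-1)\big)\le2\epsilon+\log m\lesssim\epsilon+\log(1+\sqrt m\,\epsilon).$$
Let $M$ be $\epsilon$-LIP and put $\bar M=\frac1m\sum_xM_x$. Since $M$ is $2\epsilon$-LDP, each $K_z=(M_z-e^{-2\epsilon}\bar M)/\lambda$ is a probability law. The kernel $K$ maps $\mathrm{RR}_{m,\lambda}$ to $M$, and Lemma 2 finishes this case.

Suppose next that $1/\sqrt m<\epsilon<1/50$. Let $k=\lfloor(42\sinh\epsilon)^{-2}\rfloor$, so that $1\le k\le m/2$. We use a version of subset selection [16]. Let $R$ be a uniform $k$-subset of $\mathbb Z_m$. Let $V$ be uniform on $R$ with probability $1/2$, and uniform on $\mathbb Z_m$ otherwise. Relative to the uniform law, the output $(R,y)$ of this group mechanism $G$ has density
$$\tfrac12+\tfrac m{2k}\mathbf 1\{x\in y-R\}.$$
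So $G$ is $\log(1+m/k)$-LDP.

Let $Z_1,Z_1',\dots,Z_k,Z_k'$ be sampled uniformly without replacement from $\mathbb Z_m$. For a contrast $c$,
$$\|cG\|=\frac m{2k}\,\mathbb E\Big|\sum_jc_{Z_j}\Big|\ge\frac m{4k}\,\mathbb E\Big|\sum_j(c_{Z_j}-c_{Z'_j})\Big|\ge\frac{\|c\|_1}{4\sqrt{3k}}.$$
For the last step, swap each pair at random and apply (10). Then use $\mathbb E|c_{Z_j}-c_{Z_j'}|\ge\|c\|_1/m$, which follows from $\mathbb E[c_{Z_j'}\mid Z_j]=-c_{Z_j}/(m-1)$ and Jensen's inequality.

Lemma 3 with $\beta=1/(7\sqrt k)$ now gives bits of bias $1/(21\sqrt k)\ge2\sinh\epsilon$. By Lemma 4 with two symbols and Lemma 2,
$$A(\epsilon)\le\log(1+m/k)\lesssim\log(1+\sqrt m\,\epsilon).$$

*Part (b).* Let $k=\lceil e^\epsilon\rceil$. Choose reals $u_j$ for $j\in[n]$ and $v_s$ for $s\in[k]^n$, all linearly independent over $\mathbb Q$. Define
$$\mathcal D=\{u_j+v_s:\ j\in[n],\ s\in[k]^n\}.$$

We first estimate $S$. By Kronecker's theorem, the phases $e^{i\xi u_j}$ and $e^{i\xi v_s}$ jointly approximate any prescribed signs. Hence $\|\hat c\|_\infty\ge\sum_s|\sum_j\sigma_jc_{j,s}|$ for every sign vector $\sigma$. Averaging with (10) gives $S\le\sqrt{3n}$.

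For the other direction, put $c_{j,s}=(-1)^{s_j}$ when $s\in\{1,2\}^n$, and $c_{j,s}=0$ otherwise. Then $\|c\|_1=n2^n$. By Cauchy–Schwarz and the orthogonality of the signs, $\|\hat c\|_\infty\le2^n\sqrt n$. So $S\ge\sqrt n$.

The lower bound on $A(\epsilon)$ follows the information argument for random access codes [17]. On input $u_j+v_s$, let $M$ output $s_j$ with probability $p=e^\epsilon/(e^\epsilon+k-1)>1/2$, and otherwise output a uniform different symbol of $[k]$. This mechanism is $\epsilon$-LDP.

For uniform $s_j$, the mutual information $I_0$ between $s_j$ and the output equals the binary divergence $d(p\,\|\,1/k)$. We have $p-1/k\ge(1-e^{-\epsilon})/4$. Pinsker's inequality and the bound $d(p\,\|\,1/k)\ge p\log k-\log2$ give
$$I_0\ge\max\Big\{\tfrac18(1-e^{-\epsilon})^2,\ \tfrac\epsilon2-\log2\Big\}\gtrsim\min\{\epsilon,\epsilon^2\}.$$

Suppose that an $\alpha$-LIP additive mechanism with noise $N$ and output marginal $Q$ simulates $M$. Let $s$ be uniform on $[k]^n$, independently of $N$, and put $W=v_s+N$. For each $j$, applying the simulating kernel to $W+u_j$ reproduces $M$ on input $u_j+v_s$. Thus $I(s_j;W)\ge I_0$. The coordinates of $s$ are independent, so $I(s;W)\ge nI_0$.

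On the other hand, the law of $W+u_1$ given $s$ is at most $e^\alpha Q$. Therefore $I(s;W)\le\alpha$, and
$$A(\epsilon)\gtrsim S^2\min\{\epsilon,\epsilon^2\}.$$
If $S\epsilon\ge1$, this bound dominates $S\epsilon$. If $S\epsilon<1$, Theorem 2 gives $A(\epsilon)\gtrsim S\epsilon$. The matching upper bound is (6). ■
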